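\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\St}{\mathrm{St}}
\newcommand{\vol}{\mathrm{vol}}
\allowdisplaybreaks[1]

\begin{document}

\title{Production-inventory games and monotonic solutions: the price of being game-theoretical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Owen point of a production-inventory situation is a core-allocation under which no firm pays more after lowering its own costs. However, it is not determined by the characteristic function. We prove that this cannot be remedied, even approximately. Consider a rule on situations with $n$ firms and arbitrary horizon that depends only on the game, covers the total cost, and never penalizes a firm for lowering its costs. In some situation such a rule charges a coalition $\Omega(\sqrt{\log n})$ times its stand-alone cost. Thus Young's impossibility theorem survives every constant-factor relaxation of the core, even among games with a population monotonic allocation scheme. For coalitionally monotonic solutions on all games with a non-negative core-allocation, the bound rises to $\Omega(\log n/\log\log n)$. The factor $1+\ln n$ is attainable in both settings. In contrast, on nondecreasing balanced cost games we construct a coalitionally monotonic solution that overcharges no coalition and recovers at least the fraction $1-1/e$ of the total cost.

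\textbf{Key words:} production-inventory games -- Owen point -- coalitional monotonicity -- approximate core

\textbf{AMS Subject classification:} 91A12, 90B05
\end{abstract}

\section{Introduction}

This paper is concerned with cost allocation in the production-inventory games (henceforth: PI-games) of Guardiola et al.\ (2009). Several firms must meet known demands over a finite horizon, and each has its own unit costs of production, holding and backlogging. A coalition operates in every period at the lowest costs available to its members. A firm therefore brings two things to a coalition: a demand, which raises the joint cost, and a technology, which may lower it.

The Owen point charges each firm for its demand at the dual prices of the grand coalition (see Owen 1975). It belongs to the core and extends to a population monotonic allocation scheme (henceforth: PMAS). Guardiola et al.\ (2008) showed how to go back from such schemes to PI-situations, and they gave three axiomatizations of the Owen point. They also noted that it is not \emph{game-theoretical}: two situations with the same game can have different Owen points. The Omega point of Guardiola et al.\ (2020) is likewise defined from the situation.

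One would like to know whether some game-theoretical solution can do what the Owen point does. In a model of shared technologies two of its properties are basic. No coalition wants to leave, and no firm pays more as a result of improving its technology.

The second property is a weak form of the monotonicity advocated by Shubik (1962). Young (1985) proved that no core selection on all balanced games with five or more players is coalitionally monotonic, and Housman and Clark (1998) reduced the number to four. These results do not decide our question. For instance, the four-player example is built on a glove game, which has no PMAS (Sprumont 1990). Moreover, monotonic core selections do exist on concave games, where the Shapley value is one (Shapley 1971), and on balanced games with a veto player (Arin and Feltkamp 2012). These are the two classes that Guardiola et al.\ (2008) relate to PI-games.

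Young's theorem also leaves open how serious the conflict is. When an exact allocation is unavailable, the cost sharing literature looks for one that is within a constant factor of the core. Immorlica et al.\ (2008) established the limits of this approach for population monotonicity. We know of no corresponding results for coalitional monotonicity.

Call an allocation \emph{$\beta$-stable} if it covers the total cost and charges no coalition more than $\beta$ times its own cost. Our main result (Theorem \ref{main}) is that a $\beta$-stable game-theoretical rule on all PI-situations with $n$ firms, which never penalizes a firm for lowering its costs, must have
\[
\beta=\Omega\bigl(\sqrt{\log n}\bigr).
\]
The rule may run a surplus and may make negative charges, and we assume neither anonymity nor continuity. The Owen point achieves $\beta=1$, so the information lost in passing from the situation to the game is worth an unbounded factor. For coalitionally monotonic solutions on all games with a non-negative core-allocation, the same method gives $\beta=\Omega(\log n/\log\log n)$ (Theorem \ref{general}). This is optimal up to the $\log\log n$ term, since an efficient monotonic solution attains $1+\ln n$ on that class, which includes all PI-games (Theorem \ref{greedy}).

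We also identify the cause. The loss can be unbounded only because a newcomer may lower the cost of a coalition, as happens when technologies are shared. On nondecreasing balanced games the factor $e/(e-1)<1.582$ is attainable for every $n$, if a surplus is allowed (Theorem \ref{constant}). The factor $1$ is unattainable even on nondecreasing PI-games, as soon as there are 45 firms (Proposition \ref{exact}).

Section \ref{preli} fixes the notation. Section \ref{rules} introduces the axioms and treats the exact core. Section \ref{lower} proves the lower bounds, and Section \ref{upper} constructs the two monotonic solutions. Some open questions close the paper.

\section{\label{preli}Preliminaries}

A cost game on a finite set $N$ of $n$ players is a function $c:2^N\to\mathbb{R}$ with $c(\varnothing)=0$. It is \emph{nondecreasing} if $c(S)\le c(R)$ whenever $S\subseteq R$. We denote by $u$ the game with $u(S)=1$ for all $S\neq\varnothing$. For $x\in\mathbb{R}^N$ we write $x(S)=\sum_{i\in S}x_i$. Given $\beta\ge1$, the vector $x$ is \emph{$\beta$-stable} for $c$ if
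\[
x(N)\ge c(N)\qquad\text{and}\qquad x(S)\le\beta\,c(S)\quad\text{for all }S\subseteq N .
\]
The $1$-stable vectors are the core-allocations, and a game is \emph{balanced} if it has one.

A \emph{PMAS} of $c$ (Sprumont 1990) is a family of vectors $z^S\in\mathbb{R}^S$, $\varnothing\ne S\subseteq N$, such that $z^S(S)=c(S)$, and $z_i^S\ge z_i^R$ whenever $i\in S\subseteq R$. It is \emph{non-negative} if all its entries are.

We write $c\le_i c'$ if $c(S)\le c'(S)$ for all $S$, with equality whenever $i\notin S$. A solution $\psi$ on a class of games assigns one vector to each game. It is \emph{coalitionally monotonic} if $\psi_i(c)\le\psi_i(c')$ for all games $c\le_i c'$ in the class.

A \emph{PI-situation} $(N,D,\Re)$ has a horizon $T\geq 1$. For each firm $i$ and period $t$ it specifies an integer demand $d^i_t\ge0$ and unit costs $p^i_t,h^i_t,b^i_t\ge0$ of production, holding and backlogging. A coalition $S$ has demand $d^S_t=\sum_{i\in S}d^i_t$, and its costs $p^S_t,h^S_t,b^S_t$ are the minima over its members. By Guardiola et al.\ (2009), the associated \emph{PI-game} is $c(S)=\sum_{t}d^S_t\,y^*_t(S)$, where
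\begin{equation}
y_t^*(S)=\min\Bigl\{\min_{s\le t}\Bigl(p^S_s+\sum_{l=s}^{t-1}h^S_l\Bigr),\ \min_{s>t}\Bigl(p^S_s+\sum_{l=t}^{s-1}b^S_l\Bigr)\Bigr\}
\label{price}
\end{equation}
is the least cost of supplying one unit in period $t$. The numbers $z_i^S=\sum_t d^i_t\,y^*_t(S)$ form a non-negative PMAS, and the core-allocation $z^N$ is the \emph{Owen point}. We denote by $\Upsilon_n$ the set of PI-situations with a fixed set of $n$ firms and any horizon.

\section{\label{rules}Game-theoretical rules and the core}

A rule $\varphi$ assigns a vector of $\mathbb{R}^N$ to each situation in $\Upsilon_n$. We consider three properties.

\begin{itemize}
\item[(GT)] \textit{Game-theoretical character.} Two situations with the same game receive the same vector.

\item[(TM)] \textit{Technological monotonicity.} If some unit costs of firm $i$ are lowered and all other data are kept, then $\varphi_i$ does not increase.

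\item[($\beta$-ST)] \textit{$\beta$-stability.} In every situation, $\varphi$ is $\beta$-stable for the associated game.
\end{itemize}

GT holds for classical solutions such as the Shapley value and the nucleolus, and under it we may write $\varphi(c)$. TM says that a firm has no reason to forgo a free improvement. Under $\beta$-ST no coalition can divide its bill by more than $\beta$ by leaving.

The Owen point satisfies TM, by (\ref{price}), and it satisfies $1$-ST. Every coalitionally monotonic solution on PI-games satisfies GT and TM, because the costs of firm $i$ matter only to coalitions containing $i$.

We need a partial converse of the last fact. The first step adapts the construction in Section 3 of Guardiola et al.\ (2008), so that each firm's shares are encoded in its own holding costs.

\begin{proposition}
\label{represent}Every game with a non-negative PMAS is a PI-game. Moreover, let $z\le z'$ be non-negative PMASes of $c$ and $c'$ that differ only in entries of player $i$. Then $c'$ arises from a situation in which lowering some holding costs of $i$ yields $c$.
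\end{proposition}

\begin{proof}
Let $0=a_0<a_1<\dots<a_K$, with $K\ge1$, include all entries of the schemes considered. We build one block of consecutive periods for each firm $j$ and each level $l\in\{1,\dots,K\}$. Put $a=a_l-a_{l-1}$, and let $R_1,\dots,R_s$ be the coalitions containing $j$. The block has $s+1$ periods, with the following data.
\begin{itemize}
\item The only demand is one unit of firm $j$ in period $s+1$.
\item For all firms, production costs $0$ in period $1$ and $a$ in the other periods.
\item In period $t\le s$, a firm other than $j$ has holding cost $a$ if it belongs to $R_t$, and $0$ otherwise. Firm $j$ has holding cost $a$ if $z_j^{R_t}\ge a_l$, and $0$ otherwise.
\item Holding in period $s+1$, and backlogging in every period, cost $a_K$.
\end{itemize}
Concatenate the blocks. Supplying a unit from another block costs at least $a_K\geq a$. By (\ref{price}), a coalition $S\ni j$ therefore pays $a$ for the unit of this block if some $R_t\supseteq S$ has $z_j^{R_t}\ge a_l$, and it pays $0$ otherwise. Since $z$ is a PMAS, this condition is equivalent to $z^S_j\ge a_l$. Summing over $l$ and $j\in S$ gives the cost $z^S(S)=c(S)$.

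The entries of player $j$ affect only the holding costs of $j$, and they do so monotonically. This gives the second assertion.
\end{proof}

Two games $c\le_ic'$ need not have schemes that are related in this way. However, GT allows us to move from one to the other in small steps, changing the representation after each step.

\begin{proposition}
\label{transfer}Let $c\le_i c'$ be games that each have a non-negative PMAS. If $\varphi$ satisfies GT and TM, then $\varphi_i(c+u)\le\varphi_i(c'+u)$.
\end{proposition}

\begin{proof}
Let $z,z'$ be the two schemes, put $g=c'-c$, and take a positive integer $J\ge n^2\max_S g(S)$. For $l=0,\dots,J$, the game $c_l=c'+u-(l/J)g$ has the PMAS
\[
\zeta^S_j=\Bigl(1-\frac lJ\Bigr)z'^{\,S}_j+\frac lJ\,z^S_j+\frac1{|S|}.
\]
Its entries are at least $1/n$, and they fall by at least $1/n^2$ when a player joins $S$. Hence, for $l<J$, subtracting $g(S)/J$ from each $\zeta_i^S$ gives a non-negative PMAS of $c_{l+1}$. By Proposition \ref{represent}, GT and TM, we get $\varphi_i(c_{l+1})\le\varphi_i(c_l)$. Finally, $c_0=c'+u$ and $c_J=c+u$.
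\end{proof}

This proof uses only games on the segment between $c+u$ and $c'+u$. If both are nondecreasing, it suffices that $\varphi$ be defined on the situations with a nondecreasing game.

\begin{remark}
\label{padding}\rm A rule satisfying GT, TM and $\beta$-ST for $n$ firms induces one for fewer firms. Extend the game by null players, apply the rule, and discard their charges. These charges are at most $0$, so $\beta$-stability is kept. TM is kept because two situations can be extended by the same firms, with no demand and with costs above all those already present. Null players can be added in the same way for coalitionally monotonic solutions. Thus each impossibility result below passes to all larger $n$.
\end{remark}

We can now settle the case of the exact core with an explicit example.

\begin{proposition}
\label{exact}For $n\ge45$ no rule satisfies GT, TM and $1$-ST, even on the situations whose game is nondecreasing.
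\end{proposition}

\begin{proof}
Let $N$ be the set of the 45 edges of the complete graph on ten points, and let $\St(v)$ be the set of the nine edges through the point $v$. Fix a set $Y$ of five points. Put $w_i=0$ if the edge $i$ joins $Y$ to its complement, and $w_i=9$ otherwise. Then $w(N)=180$ and $w(\St(v))=36$ for all $v$. For $i\in S$ define
\[
z_i^S=\begin{cases}
w_i & \text{if }S=N,\\
w_i+w_j/44 & \text{if }S=N\setminus\{j\},\\
w_i+1/4 & \text{if }|N\setminus S|\ge2,\ N\setminus S\subseteq\St(v)\text{ and }i\notin\St(v),\\
10&\text{otherwise.}
\end{cases}
\]
The point $v$ in the third line is determined by $S$, and $z$ is a non-negative PMAS. Its game $c$ does not depend on $Y$. Indeed, $c(S)=180$ if $|S|\ge44$; $c(S)=153+10\,|S\cap\St(v)|$ for the coalitions in the third line; and $c(S)=10\,|S|$ otherwise.

Let $I_Y$ be the set of the ten edges inside $Y$, and let $W_Y\supseteq I_Y$ be the set of edges meeting $Y$. Lower $z_i^S$ to $w_i$ whenever $i\in W_Y\subseteq S$. This gives a non-negative PMAS of a game $c^Y$ with $c^Y(N)=180$, $c^Y(W_Y)=90$, and $c^Y\le_i c$ for all $i\in I_Y$.

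Suppose that a rule $\varphi$ as in the statement exists. Add $a|S|$ to $c+u$ and to every $c^Y+u$, with $a$ so large that all these games become nondecreasing. Apply $\varphi$ and subtract $a$ from each coordinate. We obtain core-allocations $x$ of $c+u$ and $x^Y$ of $c^Y+u$, and $x^Y_i\le x_i$ on $I_Y$ by Proposition \ref{transfer}. The core constraints give $x^Y(\St(v))\ge181-154=27$ and $x^Y(W_Y)\le91$. Therefore
\[
x(I_Y)\ge x^Y(I_Y)=\sum_{v\in Y}x^Y(\St(v))-x^Y(W_Y)\ge44
\]
for every $Y$. But the average of $x(I_Y)$ over all $Y$ is $181\cdot10/45<41$.
\end{proof}

\section{\label{lower}Monotonic rules and the approximate core}

The argument above subtracts one core constraint from another, so it fails when the constraints are relaxed by a large factor. This section uses a different idea.

The players will be the edges of a hypergraph, and there will be one game for each almost perfect matching $M$. Each member of $M$ owns a technology that serves the edges it meets. As a result the players outside $M$ can be served very cheaply, and stability forces a substantial charge on $M$. If one member of $M$ gives up its technology, it becomes one of a large crowd of edges that could complete the matching, and stability limits the charge on that crowd. By monotonicity the members of $M$ must then pay little on average, which is a contradiction.

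Throughout the section, $k\ge3$ and $r\ge k^2$ are integers, and
\[
\Delta=r^{2k},\qquad m=\Delta^2,\qquad L=m-\frac mr+1 .
\]
We will use that $r^k\ge 81k^2$, $r^k\ge k\,2^{k+3}$ and $m/2\le L-1<m$. Let $X$ be the disjoint union of sets $X_1,\dots,X_k$ of $m$ points each. An \emph{edge} is a subset of $X$ with exactly one point in each $X_j$. A set $Y\subseteq X$ is \emph{wide} if $|Y\cap X_j|\ge m/r$ for all $j$, and we put $\vol(Y)=\prod_j(|Y\cap X_j|/m)$.

The player set comes from the standard probabilistic deletion method (compare Erd\H{o}s and Hajnal 1966).

\begin{proposition}
\label{hyper}There is a set $N$ of at most $r^{6k}$ edges such that:
\begin{itemize}
\item[(a)] two distinct edges of $N$ share at most one point;
\item[(b)] every point lies in at most $2\Delta$ edges of $N$;
\item[(c)] every wide set $Y$ contains at least $m\Delta\vol(Y)/4\ge mr^k/4$ edges of $N$.
\end{itemize}
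\end{proposition}

\begin{proof}
Draw $m\Delta=r^{6k}$ edges independently and uniformly. The number of draws inside a wide set $Y$ is binomial with mean $\mu_Y=m\Delta\vol(Y)\ge mr^k$. By Chernoff's bound, the probability that it is below $\mu_Y/2$ for some wide $Y$ is at most $2^{km}\exp(-mr^k/8)<1/4$. Likewise, the probability that some point lies in more than $2\Delta$ draws is at most $km\exp(-\Delta/3)\le\Delta^3\exp(-\Delta/3)<1/4$.

Call a draw bad if it shares at least two points with another draw. The expected number of bad draws is at most $(m\Delta)^2\binom k2/m^2\le k^2m/2$. So there are more than $2k^2m$ of them with probability at most $1/4$.

Choose an outcome avoiding these three events, and delete the bad draws. Then (a) and (b) hold, and (c) follows from $2k^2m\le\mu_Y/4$.
\end{proof}

Fix such a set $N$. From now on, edges are members of $N$. The \emph{star} $\St(v)$ is the set of edges containing the point $v$. A \emph{matching} is a set $M$ of pairwise disjoint edges, and $V(M)$ is the set of points it covers. Let $\mathcal M_j$ be the set of matchings of size $j$. A matching of size at most $L-1$ leaves a wide set uncovered, so by (c) it can be extended. In particular, $\mathcal M_L\neq\varnothing$.

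A family of games $c^M$ on $N$, indexed by $M\in\mathcal M_{L-1}\cup\mathcal M_L$, is \emph{admissible} if each of its games satisfies:
\begin{itemize}
\item[(A1)] $c^M(S)\le|S\cap M|+m/k$ whenever every edge of $S$ meets $V(S\cap M)$;
\item[(A2)] $c^M(S)\le2m/k$ whenever $S$ is a union of stars of points outside $V(M)$;
\item[(A3)] $c^M(N)\ge m/2$.
\end{itemize}

\begin{proposition}
\label{average}Let $(c^M)$ be admissible, and let $x^M$ be $\beta$-stable for $c^M$. If
\begin{equation}
x_i^M\le x_i^{M\setminus\{i\}}\qquad\text{for all }M\in\mathcal M_L\text{ and }i\in M,
\label{mono}
\end{equation}
then $\beta\ge k/14$.
\end{proposition}

\begin{proof}
For a matching $M$, let $F(M)$ be the set of edges disjoint from $V(M)$.

\emph{Step 1: if $M\in\mathcal M_{L-1}$, then $x^M(F(M))\le2^{k+1}\beta m$.}

Write $x=x^M$, $F=F(M)$ and $B=\beta(m+m/k)$. Split $N\setminus(M\cup F)$ into the set $Q^+$ where $x$ is positive and the set $Q^-$ where it is not. By (A1), $x(M\cup Q^+)\le B$. Since $x(N)\ge0$, it follows that
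\[
x(Q^-)\ge-x(F)-B .
\]
Select each point outside $V(M)$ independently with probability $1/2$, and let $S$ be the union of the stars of the selected points. An edge of $F$ lies in $S$ with probability $1-2^{-k}$. An edge of $Q^+\cup Q^-$ does so with probability at most $1-2^{1-k}$, and an edge of $M$ never does. By (A2),
\[
\frac{2\beta m}k\ \ge\ \mathbb E\,x(S)\ \ge\ (1-2^{-k})\,x(F)+(1-2^{1-k})\,x(Q^-)\ \ge\ 2^{-k}x(F)-B .
\]
Hence $x(F)\le2^k\beta m(1+3/k)\le2^{k+1}\beta m$.

\emph{Step 2: some $M\in\mathcal M_L$ has $x^M(M)\le\beta m/k$.}

The pairs $(M,i)$ with $M\in\mathcal M_L$ and $i\in M$ correspond one-to-one to the pairs $(M',i)$ with $M'\in\mathcal M_{L-1}$ and $i\in F(M')$. By (\ref{mono}) and Step 1,
\[
\sum_{M\in\mathcal M_L}x^M(M)\le\sum_{M'\in\mathcal M_{L-1}}x^{M'}(F(M'))\le|\mathcal M_{L-1}|\,2^{k+1}\beta m .
\]
Counting the same pairs and using (c) gives $L|\mathcal M_L|\ge|\mathcal M_{L-1}|\,mr^k/4$. As $L\le m$, the average of $x^M(M)$ over $\mathcal M_L$ is at most $2^{k+3}\beta m/r^k\le\beta m/k$.

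\emph{Step 3: for this $M$, $x^M(N)\le7\beta m/k$.}

Write $x=x^M$. Partition $N$ into $M$, the set $U$ of edges with a point outside $V(M)$, and the remaining set $C$. By (A2), $x(U)\le2\beta m/k$. By (a), every edge of $C$ meets exactly $k$ edges of $M$.

Select each edge of $M$ independently with probability $1/k$. Let $S$ consist of the selected edges and of the edges of $C$ that meet one of them. Each edge of $C$ lies in $S$ with the same probability $\pi=1-(1-1/k)^k\ge1/2$. By (A1),
\[
\frac{x(M)}k+\pi\,x(C)=\mathbb E\,x(S)\le\beta\Bigl(\frac Lk+\frac mk\Bigr)\le\frac{2\beta m}k .
\]
Since $k\pi\ge1$, Step 2 yields
\[
x(M)+x(C)\le\Bigl(1-\frac1{k\pi}\Bigr)x(M)+\frac{2\beta m}{k\pi}\le\frac{5\beta m}k .
\]
This proves Step 3. Now (A3) gives $m/2\le x(N)\le7\beta m/k$, that is, $\beta\ge k/14$.
\end{proof}

It remains to find an admissible family of PI-games for which monotonicity implies (\ref{mono}). Doing so gives our main result.

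\begin{theorem}
\label{main}Let $k\ge3$ be an integer and $n\ge2^{18k^2}$. If a rule on $\Upsilon_n$ satisfies GT, TM and $\beta$-ST, then $\beta\ge k/14$. In particular, $\beta=\Omega(\sqrt{\log n})$.
\end{theorem}

\begin{proof}
Take $r=8^k$, so that $m$ is even and $|N|\le2^{18k^2}$. By Remark \ref{padding} we may assume that the set of firms is $N$. Put $\delta=\Delta/2^{k+1}\ge1$.

\emph{Poor points.} A point $v$, covered or not, is \emph{poor} for a matching $A$ if fewer than $\delta$ edges of $\St(v)$ have all their other points outside $V(A)$. A poor point stays poor when $A$ grows.

We claim that if $|A|\le m/2$, then each $X_j$ has fewer than $m/r$ poor points. Otherwise, let $P$ be the set of poor points of $X_j$, and let $Y$ consist of $P$ and the uncovered points of the other parts. Then $Y$ is wide and $\vol(Y)\ge2^{1-k}|P|/m$. By (c), $Y$ contains at least $\delta|P|$ edges. Some point of $P$ lies in at least $\delta$ of them, a contradiction.

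For any matching $A$ define
\[
\rho(A)=\max\Bigl\{0,\ \frac{km}r-\bigl|\{v\in V(A):v\text{ is poor for }A\}\bigr|\Bigr\}.
\]
The function $\rho$ does not increase when $A$ grows. By the claim, the truncation at $0$ plays no role when $|A|\le m/2$.

\emph{The games.} For $j\in S$ put $g_j(S)=1/\delta$ if $S\supseteq\St(v)$ for some point $v$ of the edge $j$, and $g_j(S)=1$ otherwise. Given a matching $M$ and $j\in S$, define
\[
z_j^S=\frac{\rho(S\cap M)}{|S|}+\begin{cases}
\min\{1,\ m/(2|S\cap M|)\}&\text{if }j\in M,\\
0&\text{if }j\notin M\text{ and }j\text{ meets }V(S\cap M),\\
g_j(S)&\text{if }j\text{ does not meet }V(S\cap M).
\end{cases}
\]
For fixed $j$, both summands are non-negative and do not increase when $S$ grows. Thus $z$ is a non-negative PMAS of the game given, for $S\ne\varnothing$, by
\[
\tilde c^M(S)=\rho(S\cap M)+\min\Bigl\{|S\cap M|,\frac m2\Bigr\}+\sum_{j\in S:\ j\cap V(S\cap M)=\varnothing}g_j(S).
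\]
By Proposition \ref{represent}, $c^M=\tilde c^M+u$ is a PI-game.

\emph{Admissibility.} We have $\rho+1\le2km/r\le m/k$. This gives (A1), because the last sum is empty in that case. In (A2) we have $S\cap M=\varnothing$ and $g_j(S)=1/\delta$ for all $j\in S$. At most $km/r$ points are uncovered, so by (b)
\[
\frac{|S|}\delta\le\frac{2\Delta km}{r\delta}=\frac{k\,2^{k+2}}{8^k}\,m\le\frac mk .
\]
This gives (A2). Condition (A3) follows from $|M|\ge m/2$.

\emph{Monotonicity.} We show that $\tilde c^M\le_i\tilde c^{M\setminus\{i\}}$ for $i\in M$. The two games agree on coalitions without $i$. Let $i\in S$ and put $A=(S\cap M)\setminus\{i\}$. Let $G$ be the set of edges of $S$ that meet $i$ but not $V(A)$, and note that $i\in G$. Then
\[
\tilde c^{M\setminus\{i\}}(S)-\tilde c^M(S)=\bigl[\rho(A)-\rho(A\cup\{i\})\bigr]+\sum_{j\in G}g_j(S)-\varepsilon ,
\]
where $\varepsilon=1$ if $|A|<m/2$ and $\varepsilon=0$ otherwise. The bracket and the sum are non-negative. So we may assume $|A|+1\le m/2$, and we must show that one of them is at least $1$.
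\begin{itemize}
\item If some point of $i$ is poor for $A$, it is counted in $\rho(A\cup\{i\})$ but not in $\rho(A)$. The bracket is then at least $1$.
\item If $g_i(S)=1$, the sum is at least $1$.
\item Otherwise $S\supseteq\St(v)$ for a point $v$ of $i$ that is not poor for $A$. As $v\notin V(A)$, at least $\delta$ edges of $\St(v)$ belong to $G$. Each contributes $1/\delta$, so the sum is at least $1$.
\end{itemize}

By Proposition \ref{transfer}, the vectors $x^M=\varphi(c^M)$ satisfy (\ref{mono}). Proposition \ref{average} gives $\beta\ge k/14$.
\end{proof}

If the games need not have a PMAS, a simpler family on a smaller hypergraph suffices.

\begin{theorem}
\label{general}Let $k\ge3$ be an integer and $n\ge k^{12k}$. Consider the class of $n$-player games all of whose subgames have a non-negative core-allocation. Every $\beta$-stable coalitionally monotonic solution on this class has $\beta\ge k/14$. In particular, $\beta=\Omega(\log n/\log\log n)$.
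\end{theorem}

\begin{proof}
Take $r=k^2$, so that $|N|\le k^{12k}$, and define
\[
c^M(S)=\max\{|A|:\ A\text{ is a matching and }S\cap M\subseteq A\subseteq S\}.
\]
If $A$ attains the maximum for $S$ and $R\subseteq S$, then $A\cap R$ is feasible for $R$. Hence the indicator vector of $A$ is a core-allocation of the subgame on $S$.

In the case of (A1), $c^M(S)=|S\cap M|$. A matching has at most one edge in each star, so in the case of (A2), $c^M(S)\le km/r=m/k$. Also $c^M(N)\ge|M|\ge m/2$. Finally, $c^M\le_ic^{M\setminus\{i\}}$ directly from the definition. The result follows from Remark \ref{padding} and Proposition \ref{average}.
\end{proof}

\section{\label{upper}Two monotonic solutions}

We first show that a logarithmic factor is enough for games with a non-negative core-allocation. We use the prices of the greedy covering algorithm of Chv\'atal (1979), which Devanur et al.\ (2005) applied to cost sharing, and we cap them to obtain efficiency. The harmonic estimate in the proof is Chv\'atal's. What has to be added is monotonicity.

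\begin{theorem}
\label{greedy}On the class of $n$-player games with a non-negative core-allocation there is a coalitionally monotonic, $(1+\ln n)$-stable solution $\gamma$ with $\sum_i\gamma_i(c)=c(N)$. In particular, some rule on $\Upsilon_n$ satisfies GT, TM and $(1+\ln n)$-ST.
\end{theorem}

\begin{proof}
Fix an order of the coalitions and put $A_0=N$. While $A_{l-1}\neq\varnothing$, let $S_l$ be the first coalition that minimizes $c(S)/|S\cap A_{l-1}|$ among those meeting $A_{l-1}$, and let $t_l$ be this minimum. Give the price $\lambda_j=t_l$ to each $j\in S_l\cap A_{l-1}$, and put $A_l=A_{l-1}\setminus S_l$. Clearly $0\le t_1\le t_2\le\cdots$.

If $x\geq0$ is a core-allocation, then $\lambda(N)=\sum_lc(S_l)\ge\sum_lx(S_l)\ge c(N)$. So there is a least $\tau\ge0$ with $\sum_j\min\{\lambda_j,\tau\}=c(N)$. Define $\gamma_j(c)=\min\{\lambda_j,\tau\}$.

List the members of a coalition $S$ in the order in which they are priced. In the round that prices the $s$-th member from the end, at least $s$ members of $S$ are still unpriced. That price is therefore at most $c(S)/s$. Hence $\lambda(S)\le(1+\ln n)\,c(S)$, which proves stability.

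Now let $c\le_ic'$, and mark with primes the quantities of $c'$. Suppose that $i$ is priced in round $l$ under $c$. The coalitions $S_1,\dots,S_{l-1}$ do not contain $i$, so their costs are unchanged, and no cost has decreased. By induction the first $l-1$ rounds are the same under $c'$, and $t'_l\ge t_l$. Thus $\lambda'_i\ge\lambda_i=t_l$, and $\min\{\lambda'_j,t\}=\min\{\lambda_j,t\}$ for all $j$ and all $t\le t_l$. For $0\le t<\gamma_i(c)$ we obtain
\[
\sum_j\min\{\lambda'_j,t\}=\sum_j\min\{\lambda_j,t\}<c(N)\le c'(N).
\]
Hence $\tau'\ge\gamma_i(c)$, and so $\gamma_i(c')\ge\gamma_i(c)$.
\end{proof}

In the games of Section \ref{lower}, a member of $M$ can lower the cost of a coalition by joining it. Our last result shows that no unbounded lower bound is possible without this feature.

For a nondecreasing game $c$ and weights $w\in[0,1]^N$, let
\[
P(c)=\{x\in\mathbb R^N_+:\ x(S)\le c(S)\text{ for all }S\subseteq N\},\qquad
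\Phi_c(w)=\max_{x\in P(c)}\sum_{j\in N}w_jx_j .
\]
Let $W=(W_j)_{j\in N}$ have independent coordinates, each with density $1/t$ on $[1/e,1]$. We define
\begin{equation}
\psi_i(c)=\mathbb E\bigl[\Phi_c(1,W_{-i})-\Phi_c(0,W_{-i})\bigr],
\label{psi}
\end{equation}
where $(t,W_{-i})$ is $W$ with its $i$-th coordinate replaced by $t$. Thus player $i$ pays his expected marginal contribution to the largest weighted amount that can be collected without overcharging any coalition. The marginal form is that of Groves (1973). The density is borrowed from the analysis of first-price auctions in Syrgkanis and Tardos (2013).

\begin{theorem}
\label{constant}On nondecreasing games the solution $\psi$ is coalitionally monotonic, $\psi(c)\in P(c)$, and
\[
\sum_{i\in N}\psi_i(c)\ge\Bigl(1-\frac1e\Bigr)\max_{x\in P(c)}x(N).
\]
Consequently, on nondecreasing balanced games, $\frac e{e-1}\psi$ is coalitionally monotonic and $\frac e{e-1}$-stable.
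\end{theorem}

\begin{proof}
The maximum defining $\Phi_c(0,w_{-i})$ is attained with $x_i=0$. For such vectors the constraint of a coalition $S\ni i$ follows from that of $S\setminus\{i\}$, because $c$ is nondecreasing. So the second term of (\ref{psi}) depends only on the costs of coalitions without $i$. The first term does not decrease when costs increase. This proves monotonicity.

Let $x(w)$ be the lexicographically first vertex of $P(c)$ that attains $\Phi_c(w)$. The function $t\mapsto\Phi_c(t,w_{-i})$ is convex and piecewise linear, and $x_i(t,w_{-i})$ is a subgradient of it at $t$. Therefore $f_i(t)=\mathbb E\,x_i(t,W_{-i})$ is non-negative and nondecreasing, and
\[
\psi_i(c)=\int_0^1f_i(t)\,dt .
\]

For $0<t\le1$ we have $\Pr(W_i>t)=\min\{1,\ln(1/t)\}\ge1-t$. So $W_i$ stochastically dominates the uniform distribution on $[0,1]$, and
\[
0\le\psi_i(c)\le\mathbb E f_i(W_i)=\mathbb E\,x_i(W).
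\]
Since $\mathbb E\,x(W)\in P(c)$, it follows that $\psi(c)\in P(c)$.

By the choice of the density, $\mathbb E[W_i\,x_i(W)]=\int_{1/e}^1f_i(t)\,dt\le\psi_i(c)$, and $\mathbb E\,W_i=1-1/e$. Hence, for every $x\in P(c)$,
\[
\sum_{i\in N}\psi_i(c)\ge\mathbb E\,\Phi_c(W)\ge\mathbb E\sum_{i\in N}W_ix_i=\Bigl(1-\frac1e\Bigr)x(N).
\]

Finally, a core-allocation $x$ of a nondecreasing game has $x_i\ge c(N)-c(N\setminus\{i\})\ge0$, so it lies in $P(c)$. For balanced games the maximum in the statement is therefore $c(N)$.
\end{proof}

\section{Concluding Remarks}

We have shown that the dependence of the Owen point on the situation is unavoidable for a rule with its stability and incentive properties. A game-theoretical rule on all PI-situations must either penalize some technological improvements or depart from the core by a factor that grows without bound with the number of firms. For nondecreasing balanced games a constant factor suffices, provided that exact budget balance is not required.

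Three questions remain open. The optimal factor for PI-games has order between $\sqrt{\log n}$ and $\log n$, and we have not determined it. The constants in Theorem \ref{main} are not optimized, and that bound is informative only for very large $n$. For nondecreasing balanced games, we do not know whether $e/(e-1)$ is optimal, or whether a constant factor is compatible with exact budget balance. Finally, the situations of Proposition \ref{represent} have exponentially many periods, and it would be of interest to know what game-theoretical rules can achieve when the horizon is short.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Arin J, Feltkamp V (2012) Coalitional games: monotonicity and core. European J Oper Res 216:208-213

\item Chv\'atal V (1979) A greedy heuristic for the set-covering problem. Math Oper Res 4:233-235

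\item Devanur NR, Mihail M, Vazirani VV (2005) Strategyproof cost-sharing mechanisms for set cover and facility location games. Decis Support Syst 39:11-22

\item Erd\H{o}s P, Hajnal A (1966) On chromatic number of graphs and set-systems. Acta Math Acad Sci Hungar 17:61-99

\item Groves T (1973) Incentives in teams. Econometrica 41:617-631

\item Guardiola LA, Meca A, Puerto J (2008) Production-inventory games and PMAS-games: characterizations of the Owen point. Math Social Sci 56:96-108

\item Guardiola LA, Meca A, Puerto J (2009) Production-inventory games: a new class of totally balanced combinatorial optimization games. Games Econ Behav 65:205-219

\item Guardiola LA, Meca A, Puerto J (2020) Quid Pro Quo allocations in Production-Inventory games. arXiv:2002.00953

\item Housman D, Clark L (1998) Core and monotonic allocation methods. Int J Game Theory 27:611-616

\item Immorlica N, Mahdian M, Mirrokni VS (2008) Limitations of cross-monotonic cost-sharing schemes. ACM Trans Algorithms 4(2):1-25

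\item Owen G (1975) On the core of linear production games. Math Programming 9:358-370

\item Shapley LS (1971) Cores of convex games. Int J Game Theory 1:11-26

\item Shubik M (1962) Incentives, decentralized control, the assignment of joint costs and internal pricing. Manage Sci 8:325-343

\item Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. Games Econ Behav 2:378-394

\item Syrgkanis V, Tardos \'E (2013) Composable and efficient mechanisms. Proc 45th ACM Symposium on Theory of Computing, 211-220

\item Young HP (1985) Monotonic solutions of cooperative games. Int J Game Theory 14:65-72

\end{list}

\end{document}
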